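# Linear Perturbations of Inclusions: A Short Proof of Ioffe's Stability Formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a set-valued mapping with closed graph between Banach spaces. Ioffe estimated the Lipschitz modulus of the solution mapping of $y\in F(x)+Ax$ under joint variations of the vector $y$ and the bounded linear operator $A$. He showed that the estimate is exact if $F$ is convex and perfectly regular. We give a short self-contained proof, which consists of an identity for distances and a sequence of nested balls. It also shows that the estimate is exact for every $F$ with closed graph.

**Key words:** Backward error • Linear perturbation • Lipschitz modulus • Metric regularity • Set-valued mapping

**Mathematics Subject Classifications (2020):** Primary 49J53, 49K40; Secondary 47H04, 90C31.

## 1 Introduction

Ioffe's paper [10] is largely a survey of the role of convexity in variational analysis. The new result that it singles out, Theorem 19.28, is the subject of this note. It concerns the set $S(y,A)$ of solutions of
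$$
y\in F(x)+Ax, \tag{1}
$$
where $F$ is a mapping with closed graph between Banach spaces. It says that allowing $A$ to vary along with $y$ multiplies the Lipschitz modulus of the solution mapping by at most an explicit factor. If perturbations are measured by $\max\{\|y\|,\|A\|\}$, the factor is $1+\|\bar x\|$, where $\bar x$ is the nominal solution. The theorem adds that the bound is attained when $F$ has convex graph and satisfies a condition called perfect regularity.

In [10] the bound is deduced from Milyutin's perturbation theorem. To prove exactness, the map $(y,A)\mapsto y-Ax$ is frozen at $x=\bar x$, and the resulting error is controlled by passing to the tangent cone of the graph. This is where the two additional hypotheses enter.

We do not freeze $x$. For every $x$ the map $(y,A)\mapsto y-Ax$ carries balls onto balls, so it converts distances in the parameter space into residuals of (1) without error. Exactness then follows by setting $A=0$ in the definition of metric regularity, and neither additional hypothesis is needed. The bound itself comes from successive approximations applied directly to (1). The only outside fact we use is the existence of norming functionals.

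Section 2 fixes the definitions. Section 3 contains the theorem, its proof and two examples. It ends with comments on the original proof and on the sources of the two ingredients, both of which have classical antecedents.

**Notation.** $X$ and $Y$ are real Banach spaces, and $\mathcal L(X,Y)$ is the space of bounded linear operators with the operator norm. The closed ball of radius $t$ about $x$ is $B(x,t)$. The distance from $x$ to $Q$ is $d(x,Q)$, with $d(x,\emptyset)=\infty$. For a set-valued mapping $G$ we put $G^{-1}(z)=\{x: z\in G(x)\}$. We agree that $1/0=\infty$ and $1/\infty=0$.

## 2 Preliminaries

### 2.1 Moduli of Regularity

Let $Z$ be a normed space, $G:X\rightrightarrows Z$ and $\bar z\in G(\bar x)$. We use the same three moduli as [10].

- The *modulus of surjection* $\operatorname{sur}G(\bar x|\bar z)$ is the supremum of those $r>0$ for which there is an $\varepsilon>0$ such that
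$$
B(w,rt)\cap B(\bar z,\varepsilon)\subset G(B(x,t))\quad\text{if }\ \|x-\bar x\|<\varepsilon,\ \ w\in G(x),\ \ 0\le t<\varepsilon. \tag{2}
$$
It is zero if there is no such $r$. For $t=0$ the inclusion is automatic.

- The *modulus of metric regularity* $\operatorname{reg}G(\bar x|\bar z)$ is the infimum of those $K>0$ for which
$$
d(x,G^{-1}(z))\le K\,d(z,G(x))\quad\text{for all }(x,z)\text{ near }(\bar x,\bar z). \tag{3}
$$

- The *Lipschitz modulus* $\operatorname{lip}G^{-1}(\bar z|\bar x)$ is the infimum of those $K>0$ for which $d(x,G^{-1}(z))\le K\|z-w\|$ for all $(x,z)$ near $(\bar x,\bar z)$ and all $w\in G(x)$.

The relation between them is classical (see [11, Proposition 2.2]). We include the usual argument for completeness.

**Proposition 1.** $\operatorname{lip}G^{-1}(\bar z|\bar x)=\operatorname{reg}G(\bar x|\bar z)=1/\operatorname{sur}G(\bar x|\bar z)$.

*Proof.* For the first equality take the infimum over $w\in G(x)$.

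Suppose that (3) holds and $0<r<1/K$. For $(x,z)$ near $(\bar x,\bar z)$, the relations $w\in G(x)$, $t>0$ and $z\in B(w,rt)$ give $d(x,G^{-1}(z))\le Krt<t$. So (2) holds for small $\varepsilon$.

Conversely, assume (2). Let $\|z-\bar z\|<\varepsilon$ and $\|x-\bar x\|+\|z-\bar z\|/r<\varepsilon$. Take $w\in G(x)$ and put $t=\|z-w\|/r$. If $t<\varepsilon$, then $d(x,G^{-1}(z))\le t$ by (2). If $t\ge\varepsilon$, then (2), applied at $(\bar x,\bar z)$, gives $d(x,G^{-1}(z))\le\|x-\bar x\|+\|z-\bar z\|/r<t$. Hence (3) holds with $K=1/r$. ∎

### 2.2 The Space of Parameters

As in [10], the space $P=Y\times\mathcal L(X,Y)$ carries the norm
$$
\|(y,A)\|=\nu(\|y\|,\|A\|),
$$
where $\nu$ is a norm on $\mathbb R^2$ with dual norm $\nu^*$. Only the values of $\nu$ on the nonnegative quadrant occur here, so we adopt the convention that $\nu(a,b)=\nu(|a|,|b|)$.¹ Then $\nu$ is nondecreasing in each variable on that quadrant. Set
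$$
\omega(x)=\nu^*(1,\|x\|)=\max\{a+b\|x\|:\ a,b\ge0,\ \nu(a,b)\le1\}. \tag{4}
$$
The function $\omega$ is positive and continuous on $X$.

> ¹ No norm on $P$ is lost in this way. For unit elements $e\in Y$ and $E\in\mathcal L(X,Y)$, the function $\nu(|a|,|b|)=\|(ae,bE)\|$ is a norm on $\mathbb R^2$, and it induces the same norm on $P$. Passing to it cannot increase $\nu^*(1,\|x\|)$, so the inequalities of [10] follow for the original $\nu$ too. The exactness statement of [10] uses the same convention implicitly, in the computation of a dual norm.

## 3 Stability Under Linear Perturbations

Let $F:X\rightrightarrows Y$. The solution mapping $S:P\rightrightarrows X$ of (1) is the inverse of
$$
\Phi(x)=\{(y,A)\in P:\ y-Ax\in F(x)\}.
$$

### 3.1 A Distance Identity

**Lemma 2.** *For all $x\in X$ and $(y,A)\in P$,*
$$
d(y-Ax,F(x))=\omega(x)\,d\big((y,A),\Phi(x)\big). \tag{5}
$$

*Proof.* Define the linear map $L:P\to Y$ by $L(y,A)=y-Ax$. By (4) it sends the unit ball of $P$ into $B(0,\omega(x))$.

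The image is the whole of this ball. Indeed, let $a,b$ attain the maximum in (4), and take $x^*\in X^*$ with $\|x^*\|\le1$ and $\langle x^*,x\rangle=\|x\|$. For $e\in Y$ with $\|e\|\le1$, the pair $(ae,\,-b\langle x^*,\cdot\rangle e)$ has norm at most one, and $L$ sends it to $\omega(x)e$.

Thus $L(B(p,t))=B(Lp,\omega(x)t)$ for all $p\in P$ and $t\ge0$. Since $\Phi(x)=L^{-1}(F(x))$, the ball $B(p,t)$ meets $\Phi(x)$ exactly when $B(Lp,\omega(x)t)$ meets $F(x)$. Taking the infimum of such $t$ gives (5). ∎

### 3.2 The Stability Formula

**Theorem 3.** *Let $X$ and $Y$ be Banach spaces, and let $F:X\rightrightarrows Y$ have closed graph. Let $\bar A\in\mathcal L(X,Y)$ and $\bar y\in F(\bar x)+\bar A\bar x$. Then, with $P$ normed as in Sect. 2.2,*
$$
\operatorname{sur}\Phi(\bar x|(\bar y,\bar A))=\frac{\operatorname{sur}(F+\bar A)(\bar x|\bar y)}{\nu^*(1,\|\bar x\|)}
$$
*and*
$$
\operatorname{lip}S((\bar y,\bar A)|\bar x)=\nu^*(1,\|\bar x\|)\,\operatorname{reg}(F+\bar A)(\bar x|\bar y).
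$$
*The values $0$ and $\infty$ are allowed.*

Theorem 19.28 of [10] asserts "$\ge$" in the first formula and "$\le$" in the second, with equality for convex, perfectly regular $F$. (The reference value of $F+\bar A$ is printed there as $\bar y+\bar A\bar x$. Under the hypothesis $\bar y\in(F+\bar A)(\bar x)$ made there, it should read $\bar y$.)

*Proof.* Replacing $F$ by $F+\bar A-\bar y$ keeps the graph closed and translates $\Phi$ by a constant vector. So we may assume that $\bar y=0$ and $\bar A=0$. By Proposition 1, both formulas then amount to
$$
\operatorname{reg}\Phi(\bar x|0)=\omega(\bar x)\operatorname{reg}F(\bar x|0).
$$
In proving each inequality we may suppose that its larger side is finite.

**1. The inequality $\ge$.** Let $K>\operatorname{reg}\Phi(\bar x|0)$. By (5), for $(x,y)$ near $(\bar x,0)$,
$$
d(x,F^{-1}(y))=d(x,S(y,0))\le K\,d\big((y,0),\Phi(x)\big)=\frac{K}{\omega(x)}\,d(y,F(x)).
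$$
Since $\omega$ is continuous, $\operatorname{reg}F(\bar x|0)\le K/\omega(\bar x)$, as required.

**2. The inequality $\le$.** Let $K>\operatorname{reg}F(\bar x|0)$ and $0<r<1/(K\omega(\bar x))$. By Proposition 1 it suffices to show that $\operatorname{sur}\Phi(\bar x|0)\ge r$.

Choose $\theta\in(0,1)$ and $\delta>0$ such that, for $x\in U:=B(\bar x,\delta)$ and $\|v\|\le\delta$,
$$
Kr\,\omega(x)<1-\theta,\qquad d(x,F^{-1}(v))\le K\,d(v,F(x)). \tag{6}
$$
Then choose $\varepsilon\in(0,\delta/2)$ so small that $\|(y,A)\|\le\varepsilon$ implies $K\|A\|\le\theta$ and $\|y-Ax\|\le\delta$ for all $x\in U$.

To verify (2), let $\|x-\bar x\|<\varepsilon$, $w\in\Phi(x)$, $0<t<\varepsilon$ and $(y,A)\in B(w,rt)\cap B(0,\varepsilon)$. We must find a solution of (1) in $B(x,t)$. By (5) we have $d(y-Ax,F(x))\le\omega(x)rt$, so
$$
B(x,t)\subset U,\qquad K\,d(y-Ax,F(x))<(1-\theta)t. \tag{7}
$$

Whenever a pair $(x,t)$ satisfies (7), the second inequality in (6), with $v=y-Ax$, provides an $x'$ such that
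$$
y-Ax\in F(x'),\qquad \|x'-x\|<(1-\theta)t.
$$
Then $B(x',\theta t)\subset B(x,t)$ and
$$
K\,d(y-Ax',F(x'))\le K\|A\|\,\|x'-x\|<(1-\theta)\,\theta t.
$$
So $(x',\theta t)$ satisfies (7) as well.

Repeating this step from $x_0=x$, we obtain nested balls $B(x_n,\theta^nt)$ with $y-Ax_n\in F(x_{n+1})$. Since $X$ is complete, their centers converge to some $u\in B(x,t)$. Since the graph of $F$ is closed, $y-Au\in F(u)$. ∎

### 3.3 Two Examples

The first example shows that Theorem 3 goes beyond [10] even for convex mappings. A mapping $F$ with convex graph is called *perfectly regular* at $(\bar x,\bar y)$ if $\operatorname{sur}F(\bar x|\bar y)$ equals the infimum of $\|x^*\|$ over the normals $(x^*,y^*)$ to the graph at that point with $\|y^*\|=1$.

*Example 4.* We take the mapping of [10, Example 19.19]. Let $X=Y=L^2[0,1]$ and $F(x)=x+C$, where $C$ is the cone of nonnegative functions. Let $\bar x\equiv-1$, $\bar y=0$ and $\bar A=0$. Then
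$$
d(x,F^{-1}(y))=d(y-x,C)=d(y,F(x)).
$$
As $C$ has empty interior, this number is positive at points arbitrarily close to $(\bar x,0)$. Hence $\operatorname{reg}F(\bar x|0)=1$.

If $v-h$ is a bounded function, then $(\bar x,0)+t(h,v)$ lies in the graph for small $t$. Such directions $(h,v)$ are dense, so the only normal is zero, and $F$ is not perfectly regular. Theorem 3 nevertheless gives the exact value $\operatorname{lip}S((0,0)|\bar x)=\nu^*(1,1)$.

The second example shows that the remaining hypothesis on $F$ cannot simply be omitted.

*Example 5.* Let $X=Y=\mathbb R$, $\bar x=\bar y=\bar A=0$, and
$$
F(x)=\mathbb R\setminus\{(1-x)/n:\ n=1,2,\dots\}.
$$
Every set $F^{-1}(v)$ has countable complement and is therefore dense, so $\operatorname{reg}F(0|0)=0$. But $S(1/n,1/n)=\emptyset$ for all $n$, so $\operatorname{lip}S((0,0)|0)=\infty$.

### 3.4 Comments

The problem, the factor $\nu^*(1,\|\bar x\|)$ and the idea of considering $y-A\bar x$ are due to Ioffe [10]. The problem is discussed again in [11, Sect. 5.4.2].

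The proof of exactness in [10] uses an excess estimate, the contingent derivative of $F$, an inequality for the surjection modulus of a composition, and a computation with an adjoint operator. It also uses the characterization of perfect regularity in Proposition 19.21, which rests on the duality formula of Theorem 19.16. Here Lemma 2 and the single display in part 1 of the proof replace all of this. For the other inequality, [10] invokes Milyutin's theorem [5], with neighborhoods independent of $A$. Part 2 of our proof obtains the required solutions directly.

Identities of type (5) are known in special cases. For linear equations it is the backward error formula of Rigal and Gaches [14], and the rank-one operator in Lemma 2 is the one used in that setting. For linear inequality systems in $\mathbb R^n$ it appears in Cánovas, López, Parra and Toledo [4], who use it to compare calmness moduli under full and right-hand side perturbations (see also [2, Lemma 1 and Theorem 3]). That is the closest precedent for our method. The Lipschitz modulus of such systems, with the factor $1+\|\bar x\|$, was computed in [3].

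The successive approximations in part 2 are those of Lyusternik [12] and Graves [9], in the set-valued form familiar from Nadler [13] and Dontchev and Hager [6]. For general relations between regularity and Lipschitz stability of parametric generalized equations, see [1, 7, 8].

The contribution of this note is the observation that these two ingredients give the whole of Ioffe's theorem, with equality for every mapping with closed graph between Banach spaces. We are not aware of an earlier statement of the equality in this generality.

## References

1. Aragón Artacho, F.J., Mordukhovich, B.S.: Metric regularity and Lipschitzian stability of parametric variational systems. *Nonlinear Anal.* **72**, 1149–1170 (2010)
2. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Lipschitz upper semicontinuity of linear inequality systems under full perturbations. arXiv:2505.02575 (2025)
3. Cánovas, M.J., Gómez-Senent, F.J., Parra, J.: Regularity modulus of arbitrarily perturbed linear inequality systems. *J. Math. Anal. Appl.* **343**, 315–327 (2008)
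4. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Calmness of the feasible set mapping for linear inequality systems. *Set-Valued Var. Anal.* **22**, 375–389 (2014)
5. Dmitruk, A.V., Milyutin, A.A., Osmolovskii, N.P.: Lyusternik's theorem and the theory of extrema. *Russian Math. Surveys* **35**(6), 11–51 (1980)
6. Dontchev, A.L., Hager, W.W.: An inverse mapping theorem for set-valued maps. *Proc. Amer. Math. Soc.* **121**, 481–489 (1994)
7. Dontchev, A.L., Rockafellar, R.T.: Ample parameterization of variational inclusions. *SIAM J. Optim.* **12**, 170–187 (2001)
8. Dontchev, A.L., Rockafellar, R.T.: *Implicit Functions and Solution Mappings*. Springer, New York (2009)
9. Graves, L.M.: Some mapping theorems. *Duke Math. J.* **17**, 111–114 (1950)
10. Ioffe, A.D.: Convexity and variational analysis. In: *Computational and Analytical Mathematics*, Chap. 19. Springer, New York (2013)
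11. Ioffe, A.D.: Metric regularity – a survey. arXiv:1505.07920 (2015)
12. Lyusternik, L.A.: On conditional extrema of functionals. *Mat. Sb.* **41**, 390–401 (1934) (in Russian)
13. Nadler, S.B.: Multi-valued contraction mappings. *Pacific J. Math.* **30**, 475–488 (1969)
14. Rigal, J.L., Gaches, J.: On the compatibility of a given solution with the data of a linear system. *J. ACM* **14**, 543–548 (1967)
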